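# Exact support identification without strict complementarity: Frank–Wolfe variants with a ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a continuously differentiable function over the unit simplex. The away-step and pairwise Frank–Wolfe methods are known to find the support of their limit in finite time if the iterates converge and the limit is strictly complementary. We add two inexpensive tests to these methods and remove both hypotheses. After finitely many iterations the support is constant, and every accumulation point is stationary and has exactly that support. This holds for all convex objectives and for all quadratic, semialgebraic or real-analytic ones, with exact or Armijo line search. Solutions need not be isolated, and no error bound or problem constant is used. For convex objectives with Lipschitz gradient we give explicit bounds that involve no complementarity margin. Examples show that the unmodified methods lack this property.

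**Key words.** support identification, degeneracy, active set, Frank–Wolfe variants

**AMS subject classifications.** 65K05, 90C06, 90C30

## 1. Introduction

Many problems over the simplex are solved mainly to learn which variables are positive at a solution. This information also reduces the problem locally to an unconstrained one of smaller dimension. The away-step and pairwise Frank–Wolfe methods [16, 18] keep their iterates sparse, so it is natural to ask whether they find the support in finite time.

Bomze, Rinaldi, and Rota Bulò [6, Theorem 4.7] gave an answer for a class of $C^2$ functions that are concave or strictly convex along each line. If the iterates $x^k$ of either method converge to $\bar x$, then

$$S(\bar x)\subseteq S(x^k)\subseteq S_0(\bar x)\quad\text{for all large }k. \tag{1.1}$$

Here $S(\cdot)$ denotes the support and $S_0(\bar x)$ is the set of indices with zero Lagrange multiplier. The two ends of (1.1) coincide only under strict complementarity. If all multipliers vanish, as in a least-squares problem with zero residual, the upper inclusion says nothing.

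Later results on Frank–Wolfe methods share this limitation. Bomze, Rinaldi, and Zeffiro [7] treat the away-step method for Lipschitz gradients and give complexity bounds. They identify the indices with positive multipliers, assuming that these are the same throughout the limit set. See also [15] for polytopes and [21] for a blended pairwise method. The classical theory of gradient projection has the same form [8, 9].

For degenerate problems, the usual remedy is to threshold small variables. Facchinei, Fischer, and Kanzow [13] do so near an isolated solution, by means of an error bound. The recent papers [22, 23] threshold convergent sequences, with thresholds guided in [23] by the Kurdyka–Łojasiewicz (KL) property. Identification in degenerate problems has also been studied for primal-dual methods [10], and the exact zero pattern is obtained for linear programs in [25]. Thresholding needs some control of the distance to the limit, which is unavailable for general smooth convex functions. Such functions can fail the KL property [4], and Frank–Wolfe iterates need not converge on them [3].

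Our main result, Theorem 4.3, needs no such control. For safeguarded versions of both methods it replaces (1.1) by

$$S(x^k)=S(\bar x)\quad\text{for all large }k\text{ and every accumulation point }\bar x. \tag{1.2}$$

Neither convergence nor strict complementarity is assumed. The theorem covers the objectives of [6], every convex $C^1$ function, and every $C^1$ function definable in an o-minimal structure. We know of no earlier first-order method for which (1.2) has been proved on all smooth convex objectives. Some change to the methods is unavoidable, since Examples 4.1 and 4.2 show that (1.2) otherwise fails for strongly convex quadratics. For the unchanged methods, we extend (1.1) to all $C^1$ functions and all sequences with vanishing steps.

Both safeguards have precedents. Leaving a face only when the gain outweighs what can still be achieved inside it is a principle of active-set methods, developed by Friedlander and Martínez [14]; see also [11, 17] and, for Frank–Wolfe methods, [20]. Deleting variables at the price of part of an earlier gain comes from the forward–backward algorithms of Zhang [24] and of Rao, Shah, and Wright [19]. Our deletion threshold is essentially that of [19], where it is reset at every iteration. The new element is the coupling of the two devices. The threshold, which we call the *ceiling*, moves only when the test for leaving a face is passed. We show that it then moves finitely often and comes to rest strictly above the limiting objective value. The remaining room pays for the deletion of any variable that becomes small.

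Section 2 introduces the class of objectives and section 3 the algorithm. Section 4 contains the convergence and identification results, followed by the examples. Section 5 concludes, and two auxiliary proofs are given in Appendix A.

## 2. Preliminary analysis

Let $I=\{1,\dots,n\}$ with $n\ge2$, let $e_i$ be the unit vectors, and let $e$ be their sum. We consider

$$\min_{x\in\Delta}f(x),\qquad \Delta=\{x\in\mathbb R^n: e^\top x=1,\ x\ge0\}. \tag{2.1}$$

Throughout, $f$ is $C^1$ near $\Delta$ and not constant on $\Delta$, and $f^*$ is the optimal value. For $x\in\Delta$ and nonempty $S\subseteq I$, put

$$S(x)=\{i:x_i>0\},\qquad m(x)=\min_{i\in S(x)}x_i,\qquad \Delta_S=\{x\in\Delta:S(x)\subseteq S\}.$$

The Frank–Wolfe gap

$$G(x)=\nabla f(x)^\top x-\min_{i\in I}\nabla_if(x)$$

is continuous and nonnegative, and its zeros are the stationary points. For such a point, $S_0(x)=\operatorname{Argmin}_{i\in I}\nabla_if(x)$ contains $S(x)$. Strict complementarity means that the two sets are equal.

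We measure stationarity within a face by

$$\sigma_S(x)=\max_{i\in S}\nabla_if(x)-\min_{i\in S}\nabla_if(x),\qquad \sigma(x)=\sigma_{S(x)}(x).$$

If $e^\top d=0$ and $d$ vanishes outside $S$, then its positive and negative parts both have mass $\|d\|_1/2$. Hence

$$|\nabla f(x)^\top d|\le\tfrac12\sigma_S(x)\|d\|_1. \tag{2.2}$$

In particular, with $M=\max_\Delta\sigma_I>0$,

$$|f(x)-f(y)|\le\tfrac M2\|x-y\|_1\le M\qquad\text{for }x,y\in\Delta. \tag{2.3}$$

The algorithm has a parameter $\beta>0$, and the identification theorem uses one property of $f$.

**Assumption 2.1.** For every $v\in\mathbb R$ there is $\eta>0$ such that

$$f(x)-v\le\beta\sigma(x)\quad\text{for all }x\in\Delta\text{ with }f(x)<v+\eta. \tag{2.4}$$

This is a Łojasiewicz-type inequality with the borderline exponent one. It does not bound the distance to stationary points. The next result, proved in Appendix A, shows that it holds widely and that $\beta$ needs no tuning.

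**Proposition 2.2.** *Assumption 2.1 holds for every $\beta>0$ in each of the following cases:*

(a) *on each line segment in $\Delta$, the function $f$ is convex or concave;*

(b) *on a neighborhood of $\Delta$, the function $f$ is definable in an o-minimal structure on the real field.*

Case (a) includes convex functions, indefinite quadratics, and all functions satisfying [6, Assumption 2.1]. Case (b) includes semialgebraic and real-analytic functions [12].

## 3. Safeguarded Frank–Wolfe variants

### 3.1. Search directions

Given $x\in\Delta$ and a working set $W\supseteq S(x)$, choose

$$\hat\imath\in\operatorname*{Argmin}_{i\in W}\nabla_if(x),\qquad \hat\jmath\in\operatorname*{Argmax}_{j\in S(x)}\nabla_jf(x),$$

with ties going to the smallest index. There are three directions $d$, each with a maximal step size $\bar\alpha$.

| Direction | $d$ | $\bar\alpha$ |
|---|---|---|
| Frank–Wolfe | $e_{\hat\imath}-x$ | $1$ |
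| away | $x-e_{\hat\jmath}$ | $x_{\hat\jmath}/(1-x_{\hat\jmath})$ |
| pairwise | $e_{\hat\imath}-e_{\hat\jmath}$ | $x_{\hat\jmath}$ |

All three satisfy $\|d\|_1\le2$. We call $s=-\nabla f(x)^\top d$ the *slope* of $d$. The first two slopes are nonnegative and add up to the third, which is at most $M$. We consider two rules.

**(AFW)** Take the Frank–Wolfe direction, unless the away direction has a strictly larger slope.

**(PFW)** Take the pairwise direction.

Under either rule,

$$s\ge\tfrac12\big(\nabla_{\hat\jmath}f(x)-\nabla_{\hat\imath}f(x)\big)\ge\tfrac12\sigma(x). \tag{3.1}$$

A *plain step* uses $W=I$ and also satisfies $s\ge G(x)$. These are the steps analyzed in [6]. A *restricted step* uses $W=S(x)$ and cannot enlarge the support. A *classic step* uses the Frank–Wolfe direction with $W=I$ and has slope $G(x)$.

### 3.2. Step sizes

Let $s>0$, and fix $\delta\in(0,1)$ and $\gamma\in(0,\frac12)$. Exact line search takes the largest global minimizer of $f(x+\alpha d)$ over $[0,\bar\alpha]$. Armijo line search takes the first $\alpha$ in the list $\bar\alpha,\delta\bar\alpha,\delta^2\bar\alpha,\dots$ for which

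$$f(x+\alpha d)\le f(x)-\gamma\alpha s. \tag{3.2}$$

Both strictly decrease $f$. Unless stated otherwise, our results hold for both direction rules and both line searches.

We call a step *blocked* if it is an away or pairwise step with $\alpha=\bar\alpha$. A blocked step removes $\hat\jmath$ from the support. In any step, only $\hat\imath$ can enter the support.

For the quantitative results only, we assume $\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1$ on $\Delta$ and put

$$K=\frac{\max\{8L,M\}}{\gamma\delta}\ \ge\ 2M.$$

**Lemma 3.1.** *For each $t>0$ there is $\pi(t)>0$ such that every unblocked step with slope $s\ge t$ decreases $f$ by at least $\pi(t)$. If $\nabla f$ is Lipschitz, the decrease is at least $s^2/K$.*

*Proof.* By uniform continuity, choose $a\in(0,1]$ such that $\|\nabla f(u)-\nabla f(x)\|_\infty\le t/4$ whenever $u,x\in\Delta$ and $\|u-x\|_1\le2a$. On $[0,\min\{a,\bar\alpha\}]$ the derivative of $\alpha\mapsto f(x+\alpha d)$ is then at most $-s+t/2\le-s/2$. So (3.2) holds on this interval.

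An unblocked Armijo step is either a Frank–Wolfe step with $\alpha=1$, or it follows the rejection of $\alpha/\delta$. In both cases $\alpha\ge\delta a$, and the decrease is at least $\gamma\delta at$.

With exact line search, $\bar\alpha<a$ would produce a blocked step. Hence $\bar\alpha\ge a$, and the decrease is at least $at/2$.

We may therefore take $\pi(t)=\gamma\delta at$. In the Lipschitz case, use $t=s$ and $a=s/\max\{8L,M\}$. ∎

### 3.3. The two safeguards

Write $S_k=S(x^k)$. At a nonstationary iterate $x^k$ we use two trial points.

The first is defined when $|S_k|\ge2$. Choose $r$ with $x^k_r=m(x^k)$, and remove this coordinate by a full away step:

$$p^k=\frac{x^k-x^k_re_r}{1-x^k_r},\qquad\text{so that}\qquad\|p^k-x^k\|_1=2m(x^k).$$

The second, $y^k$, is the result of the plain step from $x^k$. If that step is blocked, we also try the classic step and keep the point with the smaller objective value. Put $D_k=f(x^k)-f(y^k)>0$. By Lemma 3.1,

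$$D_k\ge\pi(t)\ \text{ if }G(x^k)\ge t,\qquad D_k\ge G(x^k)^2/K\ \text{ if $\nabla f$ is Lipschitz}. \tag{3.3}$$

**Algorithm 3.1** Frank–Wolfe variant with a ceiling.

```
Choose x^0 ∈ Δ, a real number c_0 > f(x^0), and β > 0
For k = 0, 1, ...
    If G(x^k) = 0, then STOP
    If |S_k| ≥ 2 and f(p^k) < c_k                  (deletion)
        Set x^{k+1} = p^k and c_{k+1} = c_k
    Else if D_k ≥ 2βσ(x^k)                         (admission)
        Set x^{k+1} = y^k and c_{k+1} = f(x^k) − D_k/2
    Else                                           (restricted step)
        Obtain x^{k+1} by a restricted step and set c_{k+1} = c_k
End for
```

In the last branch $2\beta\sigma(x^k)>D_k>0$. Thus the restricted step is well defined there, and $|S_k|\ge2$. An iteration costs one gradient, one function value at $p^k$, and at most three line searches.

Deletions may increase $f$. By induction, however,

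$$f(x^k)<c_k\quad\text{and}\quad c_{k+1}\le c_k\qquad\text{for all }k. \tag{3.4}$$

At an admission,

$$c_{k+1}=f(x^k)-\tfrac12D_k\le f(x^k)-\beta\sigma(x^k). \tag{3.5}$$

At a restricted step the deletion test has failed, so (2.3) gives

$$M\,m(x^k)\ge f(p^k)-f(x^k)\ge c_k-f(x^k). \tag{3.6}$$

**Observation 3.2.** An admission adds at most one index to the support, and every other change of support shrinks it. Hence an initial part of a run with $a$ admissions contains at most $n-1+a$ other iterations that change the support.

## 4. Convergence results

### 4.1. Global convergence

We begin with what holds for every $C^1$ objective.

**Theorem 4.1.** *Let Algorithm 3.1 generate an infinite sequence.*

(a) *If there are infinitely many admissions, then $G(x^k)\to0$ along them.*

(b) *Otherwise, from some index $\bar k$ on, the support and the ceiling are constant and every iteration is an unblocked restricted step. Moreover, every accumulation point is stationary.*

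*Proof.* (a) By (3.4) and (3.5), an admission lowers the ceiling by more than $D_k/2$, and the ceiling stays above $f^*$. So $D_k\to0$ along the admissions, and (3.3) applies.

(b) After the last admission the ceiling is constant and the support can only shrink. Hence the support is eventually constant, which excludes deletions and blocked restricted steps. From then on $f(x^k)$ decreases, and its decrements tend to zero. Lemma 3.1 and (3.1) give $\sigma(x^k)\to0$. Since the admission test fails, $D_k<2\beta\sigma(x^k)\to0$. Thus $G(x^k)\to0$ by (3.3). ∎

Put $h_k=f(x^k)-f^*$, and let $k_1<k_2<\cdots$ be the admissions. By (3.4) and (3.5),

$$h_k<h_{k_l}-\tfrac12D_{k_l}\qquad\text{for all }k>k_l. \tag{4.1}$$

If $f$ is convex with Lipschitz gradient, then $G(x^k)\ge h_k$, so (3.3), (4.1) and Lemma A.1 give

$$h_{k_l}\le 2K/l. \tag{4.2}$$

Next we show that the away-step method keeps its usual orders of complexity [7, 18] down to an accuracy proportional to $\beta$, which may be chosen as small as desired.

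**Proposition 4.2.** *Let $\nabla f$ be Lipschitz, use (AFW), and let $\varepsilon\ge4K\beta$. Then $G(x^k)\le\varepsilon$ for some $k\le n+4KM/\varepsilon^2$. If $f$ is convex, then $h_k\le\varepsilon$ for some $k\le n+4K/\varepsilon$.*

*Proof.* Suppose that $G(x^k)>\varepsilon$ for all $k<T$, and consider such a $k$ at which a restricted step is taken. If the plain step were unblocked, its slope $s$ would give

$$D_k\ge\frac{s^2}K\ge\frac{G(x^k)\sigma(x^k)}{2K}\ge2\beta\sigma(x^k),$$

and there would have been an admission. So the plain step is a blocked away step. Its slope exceeds $G(x^k)$, and hence also the slope of the restricted Frank–Wolfe direction. The restricted step is therefore this same away step, and it changes the support.

If $a$ of the first $T$ iterations are admissions, Observation 3.2 now gives $T\le n-1+2a$. By (3.3), (4.1) and (2.3), we have $a\le2KM/\varepsilon^2$. If $f$ is convex and $h_k>\varepsilon$ for all $k<T$, the same argument applies, and (4.2) gives $a\le2K/\varepsilon$. ∎

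### 4.2. Exact support identification in finite time

**Theorem 4.3 (main theorem).** *Let Assumption 2.1 hold, as it does for every $\beta>0$ in the cases of Proposition 2.2. Run Algorithm 3.1 from any starting point, where*

- *directions follow (AFW) or (PFW);*
- *step sizes come from exact or Armijo line search.*

*Then either the algorithm stops at a stationary point, or there are $\bar k\in\mathbb N$ and $\bar S\subseteq I$ such that every accumulation point $\bar x$ of $(x^k)$ is stationary and*

$$S_k=\bar S=S(\bar x)\qquad\text{for all }k\ge\bar k.$$

*From iteration $\bar k$ on, the iterates are those of the unmodified variant applied to the face $\Delta_{\bar S}$.*

*Proof.* Let the sequence be infinite. We first show that the number of admissions is finite. Otherwise the nonincreasing sequence $(c_k)$, which is bounded below by $f^*$, decreases strictly infinitely often. Its limit $v$ then satisfies $c_k>v$ for all $k$. Take $\eta$ from Assumption 2.1 for this $v$. At a sufficiently late admission we have $f(x^k)<c_k<v+\eta$. By (3.5) and (2.4),

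$$c_{k+1}\le f(x^k)-\beta\sigma(x^k)\le v,$$

a contradiction.

Theorem 4.1(b) now applies. All accumulation points are stationary, and for $k\ge\bar k$ only restricted steps occur, with constant support $\bar S$ and constant ceiling $c_{\bar k}$. Since these steps decrease $f$, (3.6) and (3.4) yield

$$x^k_i\ \ge\ \frac{c_{\bar k}-f(x^k)}M\ \ge\ \frac{c_{\bar k}-f(x^{\bar k})}M\ >\ 0\qquad\text{for all }i\in\bar S,\ k\ge\bar k.$$

The last bound is independent of $k$, and the coordinates outside $\bar S$ are zero. Every accumulation point therefore has support exactly $\bar S$. ∎

In particular, for every convex $C^1$ function the algorithm finds the exact support of a global minimizer in finite time. For definable objectives, convergence of the whole sequence follows by the standard argument of [1].

**Corollary 4.4.** *Let $f$ be definable and use Armijo line search, or let $f$ be quadratic and use either line search. Then an infinite sequence generated by Algorithm 3.1 converges to a stationary point $\bar x$, and $S_k=S(\bar x)$ for all large $k$.*

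*Proof.* We use the uniform KL inequality (see [2] and [5, Lemma 6]). It states that if a definable $C^1$ function $F$ equals $v$ on a compact subset $\Omega$ of its open domain, then there are $\rho>0$ and a concave increasing function $\psi:[0,\rho)\to[0,\infty)$, of class $C^1$ on $(0,\rho)$, such that

$$\psi'(F(x)-v)\|\nabla F(x)\|\ge1$$

for all $x$ near $\Omega$ with $v<F(x)<v+\rho$.

Apply this to $f$ on the relative interior of $\Delta_{\bar S}$, with $\Omega$ the set of accumulation points and $v=\lim f(x^k)$. On this domain $\sigma$ is a norm of the tangential gradient. After rescaling $\psi$, we thus have $\psi'(f(x^k)-v)\sigma(x^k)\ge1$ for large $k$.

The steps satisfy (3.2); for a quadratic this is also true of exact steps, because $\gamma<\frac12$. By (3.1) and $\|d\|_1\le2$,

$$f(x^k)-f(x^{k+1})\ge\tfrac\gamma4\sigma(x^k)\|x^{k+1}-x^k\|_1.$$

Concavity of $\psi$ then gives

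$$\psi(f(x^k)-v)-\psi(f(x^{k+1})-v)\ge\tfrac\gamma4\|x^{k+1}-x^k\|_1.$$

Summing shows that $(x^k)$ has finite length. ∎

The main theorem also transfers to arbitrary polytopes, although a point of a polytope may have many representations by vertices.

**Corollary 4.5.** *Let $P=V\Delta$ for a matrix $V$, and let $F$ be a convex or definable $C^1$ function near $P$. Suppose that Algorithm 3.1, applied to $f(x)=F(Vx)$, does not stop. Then every accumulation point of $(Vx^k)$ is stationary for $F$ on $P$. Moreover, a single face of $P$ contains in its relative interior all these accumulation points and all $Vx^k$ with $k$ large.*

*Proof.* Proposition 2.2 applies to $f$. Each accumulation point of $(Vx^k)$ equals $V\bar x$ for an accumulation point $\bar x$ of $(x^k)$, and stationarity transfers by the chain rule. A face of $P$ contains $Vx$ if and only if it contains $Ve_i$ for all $i\in S(x)$. So the smallest face containing $Vx$ depends only on $S(x)$, and Theorem 4.3 finishes the proof. ∎

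### 4.3. Explicit bounds for convex objectives

In this subsection $f$ is convex with Lipschitz gradient. Put $f_S=\min_{\Delta_S}f$. Convexity and (2.2) give

$$f(x)-f_{S(x)}\le\sigma(x). \tag{4.3}$$

Fix $\Gamma$ with $0<\Gamma\le\min\{M,c_0-f^*\}$ such that (2.4) holds with $v=f^*$ and $\eta=\Gamma$. If $\beta\ge1$, then by (4.3) the latter condition holds whenever $\Gamma$ is at most the smallest positive value of $f_S-f^*$.

Call a support *correct* if it is the support of a minimizer, and *wrong* otherwise. Define

$$\omega=\inf\Big\{f(x)-f^*:\ S(x)\text{ is wrong},\ m(x)\ge\frac\Gamma{4M}\Big\},\qquad \theta=\frac1\beta\min\Big\{\omega,\frac{\Gamma^2}{2K}\Big\}.$$

The infimum runs over a compact set that contains no minimizer, so $\omega\in(0,\infty]$. Thus $\Gamma$ and $\theta$ are positive for every instance, degenerate or not.

A *phase* is a maximal block of consecutive iterates with the same support.

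**Theorem 4.6.** *Put $A=2K/\Gamma$, $R=8K/\theta$, and $N=(n+2A)(A+R+1)$. Every run of Algorithm 3.1 has the following properties.*

(a) *There are at most $A$ admissions and at most $n+2A$ phases.*

(b) *At most $N$ iterates have a wrong support.*

(c) *For every $k\ge N$, any longest phase of the finite sequence $x^0,\dots,x^k$ has a correct support.*

*Proof.* At an admission we have $h_k\ge\Gamma$. Otherwise (3.5) and (2.4) would give $c_{k+1}\le f^*$, contradicting (3.4). Part (a) follows from (4.2) and Observation 3.2. Since $D_k\le h_k$, an admission also gives $c_{k+1}-f^*\ge h_k/2$. Hence

$$c_k\ge f^*+\Gamma/2\qquad\text{for all }k. \tag{4.4}$$

We claim that $\sigma(x^k)\ge\theta$ whenever a restricted step is taken from a wrong support. There are two cases.

*Case 1: $h_k\ge\Gamma$.* The failed admission test and (3.3) give $2\beta\sigma(x^k)>D_k\ge\Gamma^2/K$.

*Case 2: $h_k<\Gamma$.* Here $\beta\sigma(x^k)\ge h_k$ by (2.4). If $h_k\ge\Gamma/4$, then $h_k\ge\Gamma^2/(2K)$, because $\Gamma\le K/2$. If $h_k<\Gamma/4$, then (3.6) and (4.4) give $m(x^k)\ge\Gamma/(4M)$, so $h_k\ge\omega$. This proves the claim.

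Now fix a phase with wrong support $S$. Within it, $f$ decreases. Let $a_l$ and $\sigma_l$ be the values of $f-f_S$ and $\sigma$ just before the $l$th support-preserving restricted step of the phase. Such a step is unblocked. By Lemma 3.1, (3.1), (4.3) and the claim, it decreases $f$ by at least

$$\frac{\sigma_l^2}{4K}\ge\frac{\max\{a_l,\theta\}^2}{4K}. \tag{4.5}$$

Lemma A.1 gives $a_l\le4K/l$. So $a_l\le\theta$ for $l\ge\lceil4K/\theta\rceil$, and by (4.5) there are at most $4K/\theta$ steps with such an index $l$. The phase therefore contains at most $R$ support-preserving restricted steps.

All its other support-preserving iterations are admissions, so it has at most $A+R+1$ iterates. Together with (a), this proves (b). For $k\ge N$, some phase of $x^0,\dots,x^k$ has more than $A+R+1$ iterates, which proves (c). ∎

The theorem does not bound the time of the last change of support. Part (c), however, gives an output rule that uses no constants and is correct from iteration $N$ on: report the support that has lasted longest. Under strong convexity, the bound depends only logarithmically on the smallest positive coordinate of the solution.

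**Corollary 4.7.** *Let $f$ be $\mu$-strongly convex on $\Delta$ with respect to $\|\cdot\|_1$, with minimizer $\bar x$. Put $\xi=m(\bar x)$, $\kappa=K/\mu$, and $\ell=\ln(\kappa/\xi)$. If $\beta=1$ and $c_0\ge f^*+2\mu\xi^2$, then Theorem 4.6 holds with*

$$A=1+2\kappa\ell,\qquad R=1+4\kappa\ell,\qquad\text{so that}\quad N=O\big((n+\kappa\ell)\kappa\ell\big).$$

*Proof.* For every $i$ we have $f(x)-f^*\ge\frac\mu2\|x-\bar x\|_1^2\ge2\mu|x_i-\bar x_i|^2$. Hence $f_S-f^*\ge2\mu\xi^2$ whenever $S\not\supseteq S(\bar x)$. Such a set $S$ exists, so $2\mu\xi^2\le M$ and we may take $\Gamma=2\mu\xi^2$.

A wrong support either misses an index of $S(\bar x)$ or contains an extra one. Thus $\omega\ge\min\{\Gamma,\mu\Gamma^2/(8M^2)\}$. Using $2M\le K$ and $\mu\le L\le K$, we obtain $\theta\ge\mu\Gamma^2/(2K^2)$, that is, $2K/\theta\le\kappa^3/\xi^4$.

Let $g(x)=\max_{j\in S(x)}\nabla_jf(x)-\min_{i\in I}\nabla_if(x)$, so that $g\le\sigma+G$. The argument for (2.2) gives $\nabla f(x)^\top(x-\bar x)\le\frac12g(x)\|x-\bar x\|_1$. Combining this inequality, and then (2.2), with strong convexity and maximizing over the distance, we find

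$$f(x)-f^*\le\frac{g(x)^2}{8\mu},\qquad f(x)-f_{S(x)}\le\frac{\sigma(x)^2}{8\mu}. \tag{4.6}$$

At an admission, $D_k\ge2\sigma(x^k)\ge\sigma(x^k)^2/K$. With (3.3) and (4.6), this gives $D_k\ge g(x^k)^2/(4K)\ge2h_k/\kappa$. By (4.1),

$$\Gamma\le h_{k_l}\le K\exp(-(l-1)/\kappa),$$

so $l\le1+\kappa\ln(K/\Gamma)\le A$.

In a wrong phase, (4.5) and (4.6) give

$$\theta^2/(4K)\le a_l\le K\exp(-2(l-1)/\kappa),$$

so $l\le1+\kappa\ln(2K/\theta)\le R$. The counting in Theorem 4.6 is unchanged. ∎

Under strict complementarity, the bound of [7] for the plain away-step method has a better, linear, dependence on the condition number. It grows without limit as the smallest positive multiplier tends to zero, and it does not cover degenerate indices. Corollary 4.7 does not involve that multiplier.

### 4.4. The variants without safeguards

For plain steps, (1.1) needs neither a curvature condition nor convergence of the sequence. The proof applies the one-index-per-step mechanism of [6, 7] to the $n$ steps preceding a given iterate.

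**Theorem 4.8.** *Let $f$ be $C^1$, and let $(x^k)$ be an infinite sequence generated by plain steps with $\|x^{k+1}-x^k\|_1\to0$. If a subsequence $(x^{q_l})$ converges to $\bar x$, then $\bar x$ is stationary and $S(\bar x)\subseteq S_{q_l}\subseteq S_0(\bar x)$ for all large $l$.*

*Proof.* Put $\lambda_j(x)=\nabla_jf(x)-\min_i\nabla_if(x)$ and $Z=\{j:\lambda_j(\bar x)=0\}$. Choose $t>0$ and a neighborhood $U$ of $\bar x$ on which $\lambda_j<2t$ for $j\in Z$ and $\lambda_j>2t$ for $j\notin Z$. For large $l$, the $n$ steps preceding $x^{q_l}$ start in $U$. Since $f(x^k)$ converges, each of them also decreases $f$ by less than $\pi(t)$.

In these steps $\hat\imath\in Z$, so no index outside $Z$ enters the support. If $S_k\not\subseteq Z$, then $\hat\jmath\notin Z$ and the slope exceeds $t$ by (3.1). By Lemma 3.1 the step is blocked, and so it removes $\hat\jmath$. After $n$ steps we have $S_{q_l}\subseteq Z$.

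Also $S(\bar x)\subseteq S_{q_l}$ for large $l$. Thus $S(\bar x)\subseteq Z$, which means that $\bar x$ is stationary and $Z=S_0(\bar x)$. ∎

Plain steps can miss the exact support in two ways, one for each safeguard.

**Example 4.1 (a vanishing variable is never removed).** Let $f(x)=\frac12\|x-\bar x\|_2^2$ with $\bar x=(\frac12,\frac12,0)^\top$. Start at $x^0=(0.6,0.3,0.1)^\top$ and use plain steps with exact line search. We show that $S_k=\{1,2,3\}$ for all $k$.

Under (PFW), the error $x^k-\bar x$ repeats the pattern

$$t(1,-2,1)\ \mapsto\ t(-\tfrac12,-\tfrac12,1)\ \mapsto\ \tfrac t4(1,-2,1),$$

starting from $t=0.1$. All coordinates of $x^k$ stay positive.

Under (AFW), it suffices to show that

$$U=\{x\in\Delta:\|x-\bar x\|_2<\tfrac12,\ x_3>0,\ x_1\ne x_2\}$$

is invariant. Let $x\in U$, and let $w=e_i+t(x-e_i)$ be the point nearest to $\bar x$ on the line through $x$ and a vertex $e_i$. Then $\|w-\bar x\|_2<\frac12$, and $t>0$ because $\|x-\bar x\|_2<\|e_i-\bar x\|_2$. The line misses $\bar x$, so orthogonality gives

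$$(w-\bar x)^\top(e_i-\bar x)=\|w-\bar x\|_2^2>0.$$

For $i\in\{1,2\}$ this implies $w_1\ne w_2$, while $w_3=tx_3>0$. For $i=3$ it implies $w_3>0$, while $w_1-w_2=t(x_1-x_2)\ne0$. Hence $w\in U$, and exact line search along this line returns $w$.

**Example 4.2 (the correct face is always abandoned).** Let $n=4$ and

$$f(x)=\tfrac12(u^2+x_3^2+x_4^2),\qquad u=x_1-x_2+2x_3-2x_4.$$

This function is strongly convex on $\Delta$, with minimizer $\bar x=(\frac12,\frac12,0,0)^\top$. At any $x\ne\bar x$ with support $\{1,2\}$ we have $u\ne0$ and $\nabla f(x)=u(1,-1,2,-2)^\top$. So a plain step has $\hat\imath\in\{3,4\}$, and the Frank–Wolfe slope $2|u|+u^2$ exceeds the away slope $|u|-u^2$. Under either rule, every plain step of positive length leaves the correct face. Changing the step size or adding deletions alone cannot prevent this.

## 5. Conclusions

With a deletion test and an admission test linked through one ceiling, the away-step and pairwise Frank–Wolfe methods identify the exact support of their accumulation points in finite time. Strict complementarity, convergence of the iterates and error bounds are all unnecessary, and the result extends to polytopes. The price is a constant number of extra line searches per iteration and finitely many iterations that may increase the objective. We leave open whether the bound of Corollary 4.7 can be made linear in $\kappa$, and whether Theorem 4.6 has a counterpart for indefinite quadratics.

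## Appendix A. Auxiliary results

*Proof of Proposition 2.2.* Suppose that Assumption 2.1 fails for some $\beta>0$ and $v\in\mathbb R$. Then there are points $z^l\in\Delta$ with

$$\beta\sigma(z^l)<f(z^l)-v<1/l.$$

Passing to a subsequence, we may assume that they have a common support $S$ and converge to some $p\in\Delta_S$. By continuity, $f(p)=v$ and $\sigma_S(p)=0$. Moreover, $p$ lies in the closure of

$$B=\{x\in\Delta_S:\ \beta\sigma_S(x)<f(x)-v\},$$

but not in $B$. We will find points $x\in B$ arbitrarily close to $p$ with

$$f(x)-v\le\tfrac12\sigma_S(x)\|x-p\|_1. \tag{A.1}$$

Once $\|x-p\|_1\le2\beta$, this contradicts the definition of $B$.

(a) For $x\in B$, the function $\varphi(t)=f(p+t(x-p))$ has a monotone derivative on $[0,1]$. By (2.2), $\varphi'(0)=0$. Hence $f(x)-v\le|\varphi'(1)|$, and (2.2) gives (A.1).

(b) We use two facts about o-minimal structures [12, section 4]. By curve selection, a point in the closure of a definable set is the endpoint of a continuous definable curve that otherwise lies in the set. By the monotonicity theorem, a definable real function on $(0,\varepsilon)$ is $C^1$ and monotone on some interval $(0,\varepsilon')$.

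The function $\sigma_S$ and the set $B$ are definable. So there is a continuous definable curve $u:[0,\varepsilon)\to\Delta_S$ with $u(0)=p$ and $u(t)\in B$ for $t>0$. After shrinking $\varepsilon$, the curve is $C^1$ on $(0,\varepsilon)$, and its coordinates and $\sigma_S\circ u$ are monotone. The last function is nonnegative and vanishes at $0$, so it is nondecreasing. By (2.2),

$$f(u(t))-v\le\frac12\int_0^t\sigma_S(u(\tau))\|u'(\tau)\|_1\,d\tau\le\frac12\sigma_S(u(t))\|u(t)-p\|_1.$$

This is (A.1) for $x=u(t)$. ∎

**Lemma A.1.** *If a finite or infinite sequence of positive numbers satisfies $a_1\le C$ and $a_{l+1}\le a_l-a_l^2/C$, then $a_l\le C/l$ for all $l$.*

*Proof.* We have $1/a_{l+1}-1/a_l\ge a_l/(Ca_{l+1})\ge1/C$. Sum these inequalities and use $1/a_1\ge1/C$. ∎

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

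[2] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), pp. 438–457.

[3] J. Bolte, C. W. Combettes, and E. Pauwels, *The iterates of the Frank–Wolfe algorithm may not converge*, Math. Oper. Res., 49 (2024).

[4] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363.

[5] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014), pp. 459–494.

[6] I. M. Bomze, F. Rinaldi, and S. Rota Bulò, *First-order methods for the impatient: Support identification in finite time with convergent Frank–Wolfe variants*, SIAM J. Optim., 29 (2019), pp. 2211–2226.

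[7] I. M. Bomze, F. Rinaldi, and D. Zeffiro, *Active set complexity of the away-step Frank–Wolfe algorithm*, SIAM J. Optim., 30 (2020), pp. 2470–2500.

[8] J. V. Burke and J. J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197–1211.

[9] J. V. Burke and J. J. Moré, *Exposing constraints*, SIAM J. Optim., 4 (1994), pp. 573–595.

[10] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, *Active set identification and rapid convergence for degenerate primal-dual problems*, preprint, arXiv:2602.10436, 2026.

[11] Z. Dostál, *Box constrained quadratic programming with proportioning and projections*, SIAM J. Optim., 7 (1997), pp. 871–887.

[12] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[13] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

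[14] A. Friedlander and J. M. Martínez, *On the maximization of a concave quadratic function with box constraints*, SIAM J. Optim., 4 (1994), pp. 177–192.

[15] D. Garber, *Revisiting Frank–Wolfe for polytopes: Strict complementarity and sparsity*, in Adv. Neural Inf. Process. Syst. 33, 2020.

[16] J. Guélat and P. Marcotte, *Some comments on Wolfe's 'away step'*, Math. Program., 35 (1986), pp. 110–119.

[17] W. W. Hager and H. Zhang, *A new active set algorithm for box constrained optimization*, SIAM J. Optim., 17 (2006), pp. 526–557.

[18] S. Lacoste-Julien and M. Jaggi, *On the global linear convergence of Frank–Wolfe optimization variants*, in Adv. Neural Inf. Process. Syst. 28, 2015, pp. 496–504.

[19] N. Rao, P. Shah, and S. Wright, *Forward–backward greedy algorithms for atomic norm regularization*, IEEE Trans. Signal Process., 63 (2015), pp. 5798–5811.

[20] K. Tsuji, K. Tanaka, and S. Pokutta, *Pairwise conditional gradients without swap steps and sparser kernel herding*, in Proceedings of the 39th International Conference on Machine Learning, 2022.

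[21] E. Wirth, M. Besançon, and S. Pokutta, *The pivoting framework: Frank–Wolfe algorithms with active set size control*, preprint, arXiv:2407.11760, 2024.

[22] Z. Xia and M. Tao, *Bridging identification and second-order acceleration: A fast alternating minimization framework for composite optimization*, preprint, arXiv:2606.24600, 2026.

[23] Z. Xia, M. Tao, and G. Yin, *KL-guided support selection and subspace cubic Newton methods for sparse optimization*, preprint, arXiv:2611.22940, 2026.

[24] T. Zhang, *Adaptive forward-backward greedy algorithm for learning sparse representations*, IEEE Trans. Inform. Theory, 57 (2011), pp. 4689–4708.

[25] *On finite identification in PDHG for linear programming*, preprint, arXiv:2612.41255.
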